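\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{aplem}[thm]{Approximation Lemma}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\hphi}{\hat\varphi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\tr}{tr}
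\DeclareMathOperator{\ran}{ran}

\title{Two-Sided Marchenko--Pastur Pruning Enhances Accuracy\\ at the Optimal Sample Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much accuracy can be gained by pruning the singular values of a trained layer. The square weight matrix of a ReLU residual block is trained by one-pass stochastic gradient descent in the lazy regime. The labels depend on a few hidden directions of a $d$-dimensional Gaussian input, and the lowest degree of a polynomial correlated with them is an even number $k$. We prove that after $d^{k/2+\epsilon}$ samples the spectrum has three parts: a Marchenko--Pastur bulk, a bounded number of outliers that carry the target, and of order $d^{k/2-1}$ much larger outliers created by sampling noise. Deleting the bulk and the large outliers leaves a network that computes an explicit polynomial of the hidden coordinates. For noisy $k$-parity this raises the test accuracy from $1/2$ to the Bayes accuracy, with no further data and no retraining. Deleting only the bulk leaves the accuracy at $1/2$. For every nondegenerate target, the pruned layer determines the hidden subspace. The exponent $k/2$ matches the known lower bound for low-degree algorithms, whereas the unpruned network needs of order $d^k$ samples to correlate with the labels.
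\end{abstract}

\tableofcontents

\section{Introduction}

Deep neural networks (DNNs) used for classification start from random weight matrices, and much of this randomness survives training. The spectrum of a trained layer often consists of a bulk that follows the Marchenko--Pastur (MP) distribution together with some outliers \cite{MM,STR}. Random matrix theory (RMT) thus suggests a way to prune a layer without data: locate the edge of the bulk and delete the singular values below it.

Berlyand, Sandier, Shmalo and Zhang \cite{BSSZ} found numerically that such pruning can \emph{increase} accuracy. Gains from truncating singular values were also reported in \cite{STR,SAM}. The Pruning Theorem of \cite{BSSZ} assumes that a layer is a random matrix plus a deterministic matrix of low rank, and concludes that objects classified with a large margin remain well classified. The later works \cite{BBOS25,BBOS26} give conditions under which pruning preserves margins and decreases a regularized loss. These results do not say how much test accuracy pruning can add. We ask whether it can make a network learn from as few samples as the best efficient algorithms.

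Gaussian multi-index models give this question a precise form. Suppose that the labels are uncorrelated with all polynomials of degree less than $k$. Kernel methods, and hence lazily trained networks, need about $d^k$ samples \cite{GMMM,Hsu}. The standard rate for online stochastic gradient descent (SGD) with feature learning is about $d^{k-1}$ \cite{BGJ,ABM,BS}. The best rate for low-degree algorithms is $d^{k/2}$, and it is attained by a spectral estimator built from Hermite tensors \cite{DLB}.

Gradient methods are known to reach $d^{k/2}$ for single-index models if the loss is smoothed, the weights are perturbed, or Langevin iterates are averaged \cite{DNGL,CWL,WDL}. The result closest to ours is that of Chen et al.\ \cite{CBL}, who learn low-rank polynomials of degree $k$ from about $d^{\lceil k/2\rceil}$ samples. They feed \emph{whitened} random features to a regularized quadratic model. Both there and here, the gain comes from viewing a tensor of order $k$ as a square matrix, an idea used for tensor PCA in \cite{MR}. In another direction, \cite{ZDDF} extracts the hidden subspace from a fitted kernel predictor, using more than $d^k$ samples for targets like ours. Outliers created by training are studied in \cite{Ba,DD}; the second work finds outliers that harm generalization.

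\textit{We prove that plain SGD followed by one pruning step attains the exponent $k/2$, with ReLU activations and without whitening or regularization.} The form of the spectrum is derived from the training dynamics. The pruning rule differs from that of \cite{BSSZ} in one respect: it also deletes the very large outliers. In our setting the useful singular values are the \emph{smallest} outliers. The result concerns one trained layer in the lazy regime, and Remark \ref{scope} lists its limitations.

The mechanism is the following. The gradient of a hidden layer is the outer product of a backward and a forward feature vector. Each contains polynomials of every degree. The block of the accumulated gradient that pairs degree $k/2$ with degree $k/2$ contains a square unfolding of the empirical tensor of order $k$, and develops a spike once there are more than $d^{k/2}$ samples. The difficulty is that ReLU features give much more weight to lower degrees. The noise in those degrees is larger than the spike, and an error of size $d^{-k/4}$ in a retained singular vector could spoil the output. We show that this noise forms a separate group of outliers, and that their presence forces the low-degree part of the retained vectors to be sufficiently small.

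Section \ref{background} describes the network and its training, and Section \ref{algo} gives the pruning algorithm. Section \ref{results} states the results. The proofs are in the appendices.

\section{Background on the network and its training}\label{background}

We classify objects $\xi\in\R^d$ with labels $y\in\{-1,1\}$. The network normalizes its input, embeds it in $\R^N$, applies one residual block and reads out a scalar:
\begin{equation}\label{network}
x=\frac{\xi}{|\xi|},\qquad h=Ax+b,\qquad
X(\xi,W)=\frac1{\gamma N}\,a^T\Big[\big(h+\gamma\,Wh_+\big)_+-h_+\Big].
\end{equation}
Here $(\cdot)_+$ is the coordinatewise ReLU and $\gamma>0$ scales the residual branch. The entries of $A\in\R^{N\times d}$ and $b\in\R^N$ are standard Gaussian, those of $a\in\R^N$ are fair signs, and all are independent. They are not trained. Subtracting $h_+$ centers the output, as is customary in lazy training \cite{COB}.

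The weight matrix $W\in\R^{N\times N}$ starts from $W_0=R$, whose entries are independent $N(0,\rho^2/N)$. It is trained by SGD for the squared loss on independent samples $(\xi_t,y_t)$:
\begin{equation}\label{sgd}
W_t=W_{t-1}+\eta\,\big(y_t-X(\xi_t,W_{t-1})\big)\nabla_WX(\xi_t,W_{t-1}),\qquad t=1,\dots,n.
\end{equation}
When the residual branch changes the sign of no coordinate of $h$, we have
\begin{equation}\label{bilinear}
X(\xi,W)=\hphi_1(x)^TW\hphi_2(x),\qquad
\hphi_1(x)=\frac{(a_l\mathbf 1_{h_l>0})_{l\le N}}{\sqrt N},\qquad
\hphi_2(x)=\frac{h_+}{\sqrt N}.
\end{equation}
We call $\hphi_1$ and $\hphi_2$ the backward and forward features.

The classification confidence of $(\xi,y)$ is $yX(\xi,W)$. The accuracy is
\[
\acc(W)=\PP_{(\xi,y)}\big(yX(\xi,W)>0\big),
\]
where the probability is over a fresh test sample.

\section{The pruning algorithm}\label{algo}

\subsection{The MP distribution and its edge}

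By the MP theorem \cite{MP}, the empirical distribution of the singular values of $R/\rho$ converges to the law with density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$. Moreover $\|R\|/\rho\to2$ in probability \cite{Ver}. Let $s_{1/2}$ be the median of this law. Following \cite{GD}, we estimate the edge of the bulk of a trained matrix $W$ by
\begin{equation}\label{edge}
\sqrt{\lambda_+}:=\frac{2}{s_{1/2}}\cdot\big(\text{median singular value of }W\big).
\end{equation}

\subsection{Using the MP edge to prune from both sides}

Fix a safety factor $\tau>1$. We write $W^{\mathrm{MP}}$ for the result of ordinary MP pruning, which deletes the singular values of $W_n$ that are at most $\tau\sqrt{\lambda_+}$. Algorithm \ref{alg} adds an upper cut. It uses no data and does not need to know the rank of the signal.

\begin{algorithm}[h]
\caption{Two-sided MP pruning}\label{alg}
\begin{algorithmic}[1]
\State Compute the singular value decomposition $W_n=\sum_i\sigma_i\hat u_i\hat v_i^T$, with $\sigma_1\ge\sigma_2\ge\cdots$.
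\State Compute $\sqrt{\lambda_+}$ from \eqref{edge}.
\State Let $I$ be the set of indices $i$ with $\tau\sqrt{\lambda_+}<\sigma_i<d^{1/4}\sqrt{\lambda_+}$.
\State Replace $W_n$ by $W'=\sum_{i\in I}\sigma_i\hat u_i\hat v_i^T$.
\end{algorithmic}
\end{algorithm}

\section{Mathematical results}\label{results}

All limits are taken as $d\to\infty$, and ``w.h.p.'' means with probability tending to one.

\subsection{Assumptions on the data and on the training}

\textbf{Assumption 1} (multi-index labels). The input is $\xi\sim N(0,I_d)$, and $\E[y\mid\xi]=\psi(z)$ with $z=U^T\xi$. The unknown matrix $U\in\R^{d\times r}$ has orthonormal columns. The integer $r$ and the measurable function $\psi:\R^r\to[-1,1]$ do not depend on $d$.

\medskip\noindent
\textbf{Assumption 2} (order of the target). The smallest degree of a polynomial $\pi$ with $\E[\psi(z)\pi(z)]\ne0$ is an even number $k=2m\ge2$.

\medskip\noindent
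\textbf{Assumption 3} (hyperparameters). For fixed $0<\epsilon\le1/4$, $\alpha\in(\epsilon/2,\epsilon)$ and $C_0<\infty$,
\[
n=\lceil d^{\,k/2+\epsilon}\rceil,\qquad d^{\,k/2+3\epsilon}\le N\le d^{\,C_0},\qquad
\eta=\frac1d,\qquad \rho=d^{\,\alpha-1},\qquad 0<\gamma\le N^{-4}.
\]

The target enters the results through the symmetric form $(q,\tilde q)\mapsto\E[\psi(z)q(z)\tilde q(z)]$ on the span of the Hermite polynomials of degree exactly $m$ in $r$ variables. Let $M_1,\dots,M_\ell$ be its nonzero eigenvalues, in decreasing order of absolute value, and let $q_1,\dots,q_\ell$ be corresponding orthonormal eigenfunctions. Set
\begin{equation}\label{poly}
p(z)=\sum_{j=1}^{\ell}M_j\,q_j(z)^2 .
\end{equation}
For multi-indices $\mu,\nu$ of degree $m$, Assumption 2 gives
\begin{equation}\label{wick}
\E[\psi\,\mathrm{He}_\mu\mathrm{He}_\nu]=\E[\psi\,\mathrm{He}_{\mu+\nu}].
\end{equation}
Hence $\ell\ge1$. Also $\E[\psi p]=\sum_jM_j^2>0$, so $p$ is a nonzero polynomial.

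Let $D\asymp d^{\,m-1}$ be the dimension of the space of polynomials of degree less than $m$ on the unit sphere of $\R^d$. We also use a deterministic number $\Lambda\asymp d^{-m}$, defined in \eqref{eigs}, which depends only on $d$ and $m$.

\subsection{Key technical Lemma: training splits the spectrum into three parts}

\begin{lem}\label{key}
Under Assumptions 1--3, for every $\delta>0$, w.h.p.\ $\sqrt{\lambda_+}=(2+o(1))\rho$ and the singular values of $W_n$ satisfy:
\begin{enumerate}
\item[(i)] $\sigma_{2D}\ge d^{-1/2-\delta}$;
\item[(ii)] $\sigma_{2D+j}=(1+o(1))\,\eta n\Lambda|M_j|\asymp d^{\,\epsilon-1}$ for $1\le j\le\ell$;
\item[(iii)] $\sigma_{2D+\ell+1}\le(1+o(1))\sqrt{\lambda_+}$.
\end{enumerate}
In particular, w.h.p.\ Algorithm \ref{alg} keeps exactly the $\ell$ singular values in (ii).
\end{lem}

The proof is in Subsection \ref{proof_key}.

\begin{remark}
The proof of (i) also applies when $\psi=0$, that is, when the labels are coin flips. The $2D$ largest outliers are therefore no evidence that the layer has learned anything.
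\end{remark}

\subsection{Pruning Theorem: what the pruned network computes}

\begin{thm}[Pruning Theorem]\label{main}
Under Assumptions 1--3, the matrix $W'$ has rank $\ell$ w.h.p., and
\[
\frac{X(\xi,W')}{\eta n\Lambda^2}-p(U^T\xi)\longrightarrow0
\]
in probability over the initialization, the training samples and a fresh input $\xi$.
\end{thm}

The proof is in Subsection \ref{proof_main}. In factored form the pruned layer has $2\ell N$ parameters instead of $N^2$.

\subsection{Pruning Theorem for accuracy: the gain from the upper cut}

\begin{thm}[Pruning Theorem for accuracy]\label{accuracy}
Under Assumptions 1--3, in probability,
\[
\acc(W_n)\to\frac12,\qquad \acc(W^{\mathrm{MP}})\to\frac12,\qquad
\acc(W')\to\frac12+\frac12\,\E\big[\psi(z)\sgn p(z)\big].
\]
\end{thm}

The proof is in Subsection \ref{proof_acc}.

\begin{ex}[Noisy parity]\label{parity}
Let $r=k$ and $\psi(z)=\beta\sgn(z_1\cdots z_k)$ with $0<\beta\le1$. The only monomial of degree at most $k$ correlated with $\psi$ is $z_1\cdots z_k$. By \eqref{wick}, the form pairs each product of $m$ distinct coordinates with the complementary product, with value $\beta(2/\pi)^m$. Thus
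\[
\ell=\binom km,\qquad p(z)=\beta\Big(\frac2\pi\Big)^m\binom km\,z_1\cdots z_k .
\]
Algorithm \ref{alg} raises the accuracy from $1/2$ to the Bayes accuracy $(1+\beta)/2$.
\end{ex}

For a general target, $\sgn p$ need not be a good classifier; for $r=1$ it is constant. The pruned layer still contains the hidden subspace. Call $\psi$ \emph{nondegenerate} if its Hermite component of degree $k$ is not constant along any direction of $\R^r$. Let $\Pi_m$ denote projection onto the spherical harmonics of degree $m$. The matrix
\[
\hat\Gamma=\sum_{i\in I}\E_x\Big[\big(\Pi_m(\hat v_i\cdot\hphi_2)\big)(x)^2\,\big(d\,xx^T-I_d\big)\Big]
\]
is a function of the weights of the pruned network alone.

\begin{cor}\label{subspace}
Suppose that Assumptions 1--3 hold and $\psi$ is nondegenerate. Let $\hat U\in\R^{d\times r}$ consist of the top $r$ eigenvectors of $\hat\Gamma$. Then $\|\hat U\hat U^T-UU^T\|\to0$ in probability. For every $\delta>0$, a nearest-neighbor rule on $\hat U^T\xi$, trained on a number of further samples depending only on $\psi$ and $\delta$, has expected accuracy within $\delta+o(1)$ of the Bayes accuracy.
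\end{cor}

The proof is in Subsection \ref{proof_cor}.

\begin{remark}[Optimality of the exponents]
Every function of a binary label is affine. Hence a nondegenerate $\psi$ has generative leap exponent $k$ in the sense of \cite{DLB}, and the lower bound there shows that no low-degree algorithm has a sample exponent below $k/2$.

The dimension argument of \cite{Hsu} gives two further bounds. Consider a random space of functions on the sphere, of dimension at most $D'$, whose law is rotation invariant. Its expected projector acts on the harmonics of each degree $j\ge k$ as a scalar of size $O(D'/d^k)$. By Lemma \ref{labels}(a), if $D'=o(d^k)$ then w.h.p.\ all its elements of unit $L^2$ norm have correlation $o(1)$ with $y$. In the regime \eqref{bilinear}, the unpruned output lies in such a space with $D'=n+1$, for any step size and number of epochs. So it needs $n\gtrsim d^k$. The output for an arbitrary $W$ lies in such a space with $D'=N^2$. So the exponent $k/2$ of the width cannot be lowered either.
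\end{remark}

\begin{remark}[Odd order]
If $k$ is odd, append an independent Gaussian coordinate $\xi_0$ to each input and multiply the label by $\sgn\xi_0$. The new target has order $k+1$, so the results apply to it with $n\asymp d^{(k+1)/2+\epsilon}$. We do not reach the exponent $k/2$ in this case.
\end{remark}

\begin{remark}[Scope]\label{scope}
Only $W$ is trained. The bound on $\gamma$, which we have not optimized, keeps training in the regime \eqref{bilinear}. The loss is convex there, so the gain in accuracy comes from denoising rather than from the removal of local minima. The condition on $\alpha$ places the MP edge between the small sampling noise and the signal. We do not treat repeated pruning, or networks in which all layers move.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ABM} E. Abbe, E. Boix-Adser\`a, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
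\bibitem{Ba} J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. NeurIPS, 2022.
\bibitem{BS} D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
\bibitem{Bec} W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. Proc. Natl. Acad. Sci. USA 89, 1992.
\bibitem{BGJ} G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. J. Mach. Learn. Res. 22, 2021.
\bibitem{BBOS25} L. Berlyand, T. Bourdais, H. Owhadi, Y. Shmalo. Pruning deep neural networks via a combination of the Marchenko--Pastur distribution and regularization. arXiv:2503.01922.
\bibitem{BBOS26} L. Berlyand, T. Bourdais, H. Owhadi, Y. Shmalo. Pruning deep neural networks via the Marchenko--Pastur distribution. arXiv:2606.02608.
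\bibitem{BSSZ} L. Berlyand, E. Sandier, Y. Shmalo, L. Zhang. Enhancing accuracy in deep learning using random matrix theory. arXiv:2310.03165.
\bibitem{CBL} M. Chen, Y. Bai, J. D. Lee, T. Zhao, H. Wang, C. Xiong, R. Socher. Towards understanding hierarchical learning: benefits of neural representations. NeurIPS, 2020.
\bibitem{CWL} S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
\bibitem{COB} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{DX} F. Dai, Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem{DLB} A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\bibitem{DNGL} A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD: optimal sample complexity for learning single index models. NeurIPS, 2023.
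\bibitem{DD} S. Demir, Z. Do\u{g}an. Decomposing SGD dynamics in neural networks: teacher-induced spikes and variance inflation. arXiv:2611.24908.
\bibitem{GD} M. Gavish, D. Donoho. The optimal hard threshold for singular values is $4/\sqrt3$. IEEE Trans. Inform. Theory 60, 2014.
\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist. 49, 2021.
\bibitem{Hsu} D. Hsu. Dimension lower bounds for linear approaches to function approximation. Note, 2021.
\bibitem{JX} M. Junge, Q. Xu. Noncommutative Burkholder/Rosenthal inequalities. Ann. Probab. 31, 2003.
\bibitem{MP} V. Marchenko, L. Pastur. Distribution of eigenvalues for some sets of random matrices. Mat. Sb. 72, 1967.
\bibitem{MM} C. Martin, M. Mahoney. Implicit self-regularization in deep neural networks: evidence from random matrix theory and implications for learning. J. Mach. Learn. Res. 22, 2021.
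\bibitem{MR} A. Montanari, E. Richard. A statistical model for tensor PCA. NeurIPS, 2014.
\bibitem{SAM} P. Sharma, J. Ash, D. Misra. The truth is in there: improving reasoning in language models with layer-selective rank reduction. arXiv:2312.13558.
\bibitem{STR} M. Staats, M. Thamm, B. Rosenow. Boundary between noise and information applied to filtering neural network weight matrices. arXiv:2206.03927.
\bibitem{Sto} C. Stone. Consistent nonparametric regression. Ann. Statist. 5, 1977.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WDL} S. Wei, A. Damian, J. D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.
\bibitem{ZDDF} L. Zhu, D. Davis, D. Drusvyatskiy, M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.
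\end{thebibliography}

\section{Appendix A: Known results on spherical harmonics and random operators}

Constants $c,C>0$ do not depend on $d$. We write $Z\prec s$, or $Z=O_\prec(s)$, if $\PP(\|Z\|>d^\delta s)\to0$ for every $\delta>0$. The norm $\|\cdot\|$ is the Hilbert norm of a vector or function and the operator norm of an operator. The Hilbert--Schmidt norm is $\|\cdot\|_F$, and $(u\otimes v)g=\langle v,g\rangle u$. We put
\begin{equation}\label{theta}
\theta=n/d^{\,m}\sim d^{\,\epsilon},\qquad\text{so that}\qquad \theta^2\le C\sqrt d,\qquad \sqrt{n/N}\le C/\theta .
\end{equation}

\subsection{Spherical harmonics and the two feature kernels}

See \cite{DX} for the basic facts. Let $L^2$ refer to the uniform probability measure on $S^{d-1}$. Let $\cH_j$ be the space of spherical harmonics of degree $j$, with projection $\Pi_j$. Its dimension is nondecreasing in $j$, and is $\asymp d^j$ for fixed $j$. Define $Y_j(x)\in\cH_j$ by $\langle Y_j(x),g\rangle=g(x)$ for $g\in\cH_j$. Then $\|Y_j(x)\|^2=\dim\cH_j$.

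Hypercontractivity \cite{Bec} states that $\|g\|_{L^s}\le C_{j,s}\|g\|$ for polynomials $g$ of degree at most $j$ and $s<\infty$. Consequently, if $g,g'$ are polynomials whose degrees sum to at most $j$, then
\begin{equation}\label{triple}
|\E[fgg']|\le C_j\,\|\Pi_{\le j}f\|\,\|g\|\,\|g'\|\qquad(f\in L^2).
\end{equation}

A continuous positive semidefinite kernel $\kappa(x\cdot x')$ equals $\sum_j\lambda_j\langle Y_j(x),Y_j(x')\rangle$, where $\lambda_j\ge0$ is its eigenvalue on $\cH_j$. In particular,
\begin{equation}\label{tracebound}
\lambda_j\le\kappa(1)/\dim\cH_j .
\end{equation}
For $\kappa(t)=t^j$ one has $\lambda_j=j!/\big(d(d+2)\cdots(d+2j-2)\big)$.

A neuron $\omega=(w,b_0,a_0)$ consists of a row of $A$ and the corresponding entries of $b$ and $a$. Put
\[
\chi_1(\omega,x)=a_0\mathbf 1_{w\cdot x+b_0>0},\qquad\chi_2(\omega,x)=(w\cdot x+b_0)_+,\qquad
\kappa_i(x\cdot x')=\E_\omega[\chi_i(\omega,x)\chi_i(\omega,x')].
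\]
When $x\cdot x'=t$, the two preactivations have correlation $(1+t)/2$. By Hermite expansion, $\kappa_i$ is a power series in $(1+t)/2$ with nonnegative coefficients independent of $d$. Infinitely many are positive, since neither activation is a polynomial. Hence all Taylor coefficients of $\kappa_i$ in $t$ are positive, and their sum is $\kappa_i(1)\le1$.

Let $K_i$ be the integral operator of $\kappa_i$, with eigenvalues $\lambda_{i,j}$. For each fixed $j$ we obtain
\begin{equation}\label{eigs}
\lambda_{i,j}\asymp d^{-j},\qquad\|K_i\Pi_{\ge j}\|\le Cd^{-j};\qquad\text{we set}\quad\Lambda=\sqrt{\lambda_{1,m}\lambda_{2,m}} .
\end{equation}
The infinite-width features are $\varphi_i(x)=\sum_j\sqrt{\lambda_{i,j}}\,Y_j(x)\in L^2$. They satisfy
\[
\langle\varphi_i(x),\varphi_i(x')\rangle=\kappa_i(x\cdot x'),\qquad
\langle\varphi_i(x),v\rangle=(K_i^{1/2}v)(x),\qquad
\E[\varphi_i\otimes\varphi_i]=K_i .
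\]

\subsection{Sums of random operators}

\begin{thm}[Junge and Xu \cite{JX}]
Let $X_1,\dots,X_n$ be martingale differences with values in the Hilbert--Schmidt operators. Put $V_1=\sum_t\E_{t-1}X_tX_t^*$ and $V_2=\sum_t\E_{t-1}X_t^*X_t$. For $2\le s<\infty$, with $\|\cdot\|_{S_s}$ the Schatten norm,
\[
\E\Big\|\sum_tX_t\Big\|_{S_s}^s\le C_s\Big(\E\tr V_1^{s/2}+\E\tr V_2^{s/2}+\sum_t\E\|X_t\|_{S_s}^s\Big).
\]
\end{thm}

Suppose that $\|X_t\|_F\le L$ and $\|V_1\|,\|V_2\|\le V$ almost surely. Since $\tr V_i\le nL^2$, the right side is at most $3C_sn(\sqrt V+L)^s$. If the number of terms is polynomial in $d$, taking $s$ large gives
\begin{equation}\label{mart}
\Big\|\sum_tX_t\Big\|\prec\sqrt V+L .
\end{equation}

Next let $\zeta_1,\dots,\zeta_{N'}$ be i.i.d.\ vectors in a Hilbert space, with $N'\le d^C$ and $\Sigma=\E\,\zeta\otimes\zeta$. If $(\E\|\zeta\|^{2s})^{1/s}\le C_sL$ for all $s$, then
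\begin{equation}\label{cov}
\Big\|\frac1{N'}\sum_l\zeta_l\otimes\zeta_l-\Sigma\Big\|\prec\sqrt{\frac{L\|\Sigma\|}{N'}}+\frac L{N'} .
\end{equation}
Indeed, truncation at $\|\zeta\|^2\le d^\delta L$ w.h.p.\ changes no sample, and changes $\Sigma$ by $o(L/N')$. Then \eqref{mart} applies.

\section{Appendix B: An Approximation Lemma for the accumulated gradient}

\subsection{The labels in spherical harmonics}

Let $\bar y(x)=\E[y\mid x]$, so that $|\bar y|\le1$.

\begin{lem}\label{labels}
\begin{enumerate}
\item[(a)] $\|\Pi_j\bar y\|\le Cd^{-(k-j)/2}$ for $j\le k$.
\item[(b)] There are orthonormal $q_1',\dots,q_\ell'\in\cH_m$ with $\E(q_j'(x)-q_j(z))^2\le C/d$ such that, for all unit vectors $g,g'\in\cH_m$,
\[
\Big|\E[\bar ygg']-\sum_{j\le\ell}M_j\langle g,q_j'\rangle\langle g',q_j'\rangle\Big|\le Cd^{-1/2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) The function $\Pi_j\bar y$ is invariant under the orthogonal maps that fix the columns of $U$. It is therefore a polynomial of degree at most $j$ in $\sqrt d\,U^Tx$. The moments of this vector converge to Gaussian moments, so the coefficients are at most $C\|\Pi_j\bar y\|$. Since $\|\Pi_j\bar y\|^2=\E[y\,\Pi_j\bar y]$, it suffices to show that $\E[\psi(z)\pi(\sqrt d\,U^Tx)]=O(d^{-(k-i)/2})$ for each monomial $\pi$ of degree $i\le j$.

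The variable $S=|\xi|^2-|z|^2$ is $\chi^2_{d-r}$ and independent of $z$, and
\[
\pi(\sqrt d\,U^Tx)=\pi(z)\,(d/S)^{i/2}\,(1+|z|^2/S)^{-i/2}.
\]
Expand the last factor by Taylor's formula. Terms of total degree less than $k$ in $z$ are uncorrelated with $\psi$. The remainder is at most $C(|z|^2/S)^{\lceil(k-i)/2\rceil}$, which gives the bound.

(b) For $g\in\cH_i$ with $i\le m$, put $\tilde g(\xi)=(|\xi|/\sqrt d)^ig(x)$. This is a homogeneous harmonic polynomial, so it is a combination of Hermite polynomials of degree exactly $i$. Independence of $|\xi|$ and $x$ and hypercontractivity give $\|\tilde g-g\|_{L^4}\le Cd^{-1/2}\|g\|$.

The polynomial $q_j(\sqrt d\,U^Tx)$ is within $Cd^{-1/2}$ of $q_j(z)$ in $L^2$ norm, and $q_j(z)$ is orthogonal to $\tilde g$ when $i<m$. So its components of degree less than $m$ have norm $O(d^{-1/2})$. Project onto $\cH_m$ and orthonormalize to obtain the $q_j'$.

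For unit $g,g'\in\cH_m$ we have $\E[\bar ygg']=\E[\psi\tilde g\tilde g']+O(d^{-1/2})$. Expand $\tilde g$ and $\tilde g'$ in Hermite polynomials, using coordinates that extend $z$. By Assumption 2, a pair of terms contributes only if both have degree $m$ in $z$. Hence $\E[\psi\tilde g\tilde g']=\sum_jM_j\E[\tilde gq_j]\E[\tilde g'q_j]$, and the claim follows.
\end{proof}

\subsection{The output stays small during training}

Put $\Psi(x)=\hphi_1(x)\hphi_2(x)^T$. From now on, $W_t$ denotes the solution of the clipped recursion
\begin{equation}\label{clipped}
W_t=W_{t-1}+\eta\,e_t\Psi(x_t),\qquad e_t=y_t-c_t(x_t),\qquad W_0=R,
\end{equation}
where $f_t(x)=\langle W_t,\Psi(x)\rangle$ and $c_t=\max(-1,\min(1,f_{t-1}))$. Thus $|e_t|\le2$. Part (b) of the next lemma justifies this replacement. The symbol $\E_t$ conditions on the initialization and the first $t$ samples.

\begin{lem}\label{small}
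\begin{enumerate}
\item[(a)] $\max_{t\le n}\|f_t\|\prec d^{-1/2}$ and $\max_{t\le n}|f_{t-1}(x_t)|\prec d^{-1/2}$.
\item[(b)] W.h.p.\ the recursions \eqref{sgd} and \eqref{clipped} coincide, and \eqref{bilinear} holds at a fresh input for all $W$ with $\|W\|\le\|W_n\|$.
\item[(c)] Let $(x,x')$ be a pair of random unit vectors independent of the initialization and the training samples. If $|x-x'|\prec d^{-1/2}$, then $f_n(x)-f_n(x')\prec d^{-3/4}$.
\end{enumerate}
\end{lem}

\begin{proof}
The average of $\langle\Psi(x),\Psi(x')\rangle$ over the neurons is a rotation invariant positive semidefinite kernel, at most $1$ on the diagonal. By \eqref{tracebound} and Lemma \ref{labels}(a),
\[
\E\big\|\E_x[\bar y\Psi]\big\|_F^2\le\sum_j\frac{\|\Pi_j\bar y\|^2}{\dim\cH_j}\le Cd^{-k}.
\]
So w.h.p.\ $\|\E_x[\bar y\Psi]\|_F\le d^{-m}\log d$ and $\|A\|+|b|\le3\sqrt N$. Fix such neurons. Then $\|\Psi(x)\|_F\le3$ for all $x$, and w.h.p.\ $\|W_t\|\le\|R\|+6\eta n\le n$ for all $t\le n$.

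Let $\Sigma=\E_x[\Psi\otimes\Psi]$, acting on matrices, and let $P=I-\eta\Sigma$. For large $d$ we have $0\preceq P\preceq I$. Let $\Xi_t$ be $\eta e_t\Psi(x_t)$ minus its conditional mean. Solving \eqref{clipped} gives
\begin{equation}\label{duhamel}
W_t=Z_t+\eta\sum_{s\le t}P^{t-s}\Big(\E_x[\bar y\Psi]+\E_x[(f_{s-1}-c_s)\Psi]\Big),\qquad
Z_t=P^tR+\sum_{s\le t}P^{t-s}\Xi_s .
\end{equation}
For a fixed matrix $Q$, the variable $\langle P^tR,Q\rangle$ is centered Gaussian with variance at most $\rho^2\|Q\|_F^2/N$. The rest of $\langle Z_t,Q\rangle$ is a sum of martingale differences bounded by $12\eta\|Q\|_F$. Their total conditional variance is at most $4\eta^2\sum_{l\ge0}\langle Q,\Sigma P^{2l}Q\rangle\le4\eta\|Q\|_F^2$. Bernstein's inequality for martingales yields
\begin{equation}\label{moments}
\big(\E|\langle Z_t,Q\rangle|^j\big)^{1/j}\le C_j\,d^{-1/2}\|Q\|_F\qquad(j\ge1).
\end{equation}

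By Markov's inequality, w.h.p.\ the set $\{x:|\langle Z_t,\Psi(x)\rangle|>1/2\}$ has measure at most $n^{-4}$ for every $t\le n$. On these events we claim that
\begin{equation}\label{supnorm}
\sup_x|f_t(x)-\langle Z_t,\Psi(x)\rangle|\le4\eta\theta\log d\prec d^{-3/4}\qquad(t\le n).
\end{equation}
This is clear for $t=0$. Suppose that it holds before time $t$. Then, for $s\le t$, the function $f_{s-1}-c_s$ is bounded by $3n$ and vanishes off a set of measure $n^{-4}$. The two terms in parentheses in \eqref{duhamel} contribute at most $3\eta\theta\log d$ and $27\eta n^{-2}$ to $f_t(x)$. This proves \eqref{supnorm}. Part (a) follows from \eqref{moments}, \eqref{supnorm} and a union bound over $t$.

For (b), part (a) shows that w.h.p.\ no clipping occurs at a training input. If $\|W\|\le n$, each coordinate of $\gamma Wh_+$ is at most $3\gamma n\sqrt N\le3N^{-5/2}$ in absolute value. The $N(n+1)$ coordinates of $h$ at the training inputs and the fresh input are $N(0,2)$ variables. The probability that one of them is this small is $O(N^{-1/2})$. Otherwise \eqref{bilinear} holds at these inputs, and $\nabla_WX=\Psi$ there.

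For (c), a random neuron has different signs at $x$ and $x'$ with probability at most $|x-x'|$. Hence $|\hphi_1(x)-\hphi_1(x')|\prec d^{-1/4}$. Also $|\hphi_2(x)-\hphi_2(x')|\le3|x-x'|$. Apply \eqref{moments} with $Q=\Psi(x)-\Psi(x')$, and use \eqref{supnorm}.
\end{proof}

\subsection{The blocks of the accumulated gradient}

We combine the actual residuals $e_t$ with the infinite-width features, and define an operator on $L^2$ by
\[
\Delta=\sum_{t\le n}e_t\,\varphi_1(x_t)\otimes\varphi_2(x_t).
\]
Let $\cL=\bigoplus_{j<m}\cH_j$ and $Y=\sum_{j<m}Y_j$. Then $\|Y(x)\|^2=D$, and $\E[Y\otimes Y]$ is the identity on $\cL$. Superscripts $\lo$ and $\hi$ denote components in $\cL$ and $\cL^\perp$. With respect to $\cL\oplus\cL^\perp$,
\begin{equation}\label{blocks}
\Delta=\begin{pmatrix}\sqrt n\,K_1^{1/2}GK_2^{1/2}&\sqrt n\,K_1^{1/2}B_2^*\\[2pt]\sqrt n\,B_1K_2^{1/2}&T\end{pmatrix},
\end{equation}
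where, with all features evaluated at $x_t$,
\[
G=\frac1{\sqrt n}\sum_te_t\,Y\otimes Y,\qquad
B_i=\frac1{\sqrt n}\sum_te_t\,\varphi_i^\hi\otimes Y,\qquad
T=\sum_te_t\,\varphi_1^\hi\otimes\varphi_2^\hi .
\]
The signal is $T_*=n\Lambda\sum_{j\le\ell}M_j\,q_j'\otimes q_j'$. Its range is $\cQ=\operatorname{span}(q_1',\dots,q_\ell')$, and its nonzero singular values are $\asymp\theta$.

We first record that w.h.p.
\begin{equation}\label{gram}
\Big\|\sum_t\beta_t\,\Pi_{k+1}\varphi_i(x_t)\Big\|^2\ge c\sum_t\beta_t^2\qquad\text{for all }\beta\in\R^n,\ i=1,2 .
\end{equation}
Indeed, the Gram matrix of these vectors is $\lambda_{i,k+1}\dim\cH_{k+1}\asymp1$ times a matrix with unit diagonal. The off-diagonal entries of that matrix have mean square $1/\dim\cH_{k+1}$, and $n^2/d^{k+1}\to0$.

\begin{lem}\label{estimates}
For $i=1,2$ and $q\in\{q_1',\dots,q_\ell'\}$:
\begin{enumerate}
\item[(a)] $\|T-T_*\|\prec\sqrt\theta$, $\ \|G\|\prec\sqrt{n/d}$ and $\|B_i\|\prec1$;
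\item[(b)] $B_i^*B_i\succeq cI$ on $\cL$ w.h.p.;
\item[(c)] $\|B_i^*q\|\prec\sqrt{\theta/d}$;
\item[(d)] $\|B_1^*Tq\|+\|B_2^*T^*q\|\prec1$.
\end{enumerate}
\end{lem}

\begin{proof}
We split each sum into its drift, which is the sum of the conditional means, and its martingale part. The conditional mean of $e_t$, given the past and $x_t$, is $\bar e_t(x_t)$ with $\bar e_t=\bar y-c_t$. By Lemmas \ref{labels}(a) and \ref{small}(a),
\begin{equation}\label{drift}
|\bar e_t|\le2,\qquad\max_t\|\bar e_t-\bar y\|\prec d^{-1/2},\qquad\max_t\|\Pi_{<k}\bar e_t\|\prec d^{-1/2}.
\end{equation}

(a) Test the drift of $T$ against unit vectors $u,v\in\cL^\perp$. The result is $\sum_t\E_x[\bar e_t\,(K_1^{1/2}u)(K_2^{1/2}v)]$. By \eqref{eigs} and $|\bar e_t|\le2$, the terms containing a component of degree greater than $m$ total at most $Cnd^{-m-1/2}$. The remaining term is evaluated by \eqref{triple}, \eqref{drift} and Lemma \ref{labels}(b). Thus
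\begin{equation}\label{driftT}
\text{drift of }T=T_*+O_\prec(\theta/\sqrt d).
\end{equation}

Test the drift of $B_i$ against unit vectors $u\in\cL^\perp$ and $g\in\cL$. The result is $n^{-1/2}\sum_t\E_x[\bar e_t\,g\,K_i^{1/2}u]$. The components of $u$ of degree greater than $m$ contribute at most $C\sqrt n\,d^{-(m+1)/2}$. The product of $g$ and the component of degree $m$ has degree less than $k$, so \eqref{triple} and \eqref{drift} apply to it. They also apply to $G$. This gives
\begin{equation}\label{driftB}
\text{drift of }B_i=O_\prec(\sqrt{\theta/d}),\qquad\text{drift of }G=O_\prec(\sqrt{n/d}).
\end{equation}

For the martingale parts of $T$, $B_i$ and $G$, use \eqref{mart} with $(V,L)$ equal to
\[
(C\theta,\ 4),\qquad(C,\ 4\sqrt{D/n}),\qquad(4D,\ 4D/\sqrt n),
\]
respectively. These values follow from $\|\varphi_i\|\le1$, $\|\E\,\varphi_i^\hi\otimes\varphi_i^\hi\|\le Cd^{-m}$ and $D\le Cd^{\,m-1}$. Part (a) follows.

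(b) By Lemma \ref{small}(a), w.h.p.\ $|e_t|\ge1/2$ for all $t$. By \eqref{gram}, $\|B_ig\|^2\ge cn^{-1}\sum_tg(x_t)^2$ for $g\in\cL$. Now apply \eqref{cov} to the vectors $Y(x_t)$, using $D/n\le C/d$.

(c) We have $B_i^*q=(\lambda_{i,m}/n)^{1/2}\sum_te_tq(x_t)Y(x_t)$. Its martingale part has mean square at most $4\lambda_{i,m}D\le C/d$. Its drift is bounded by \eqref{driftB}.

(d) By symmetry it suffices to treat $B_1^*Tq$. Let
\[
X_t^0=n^{-1/2}e_t\,\varphi_1^\hi(x_t)\otimes Y(x_t),\qquad
\zeta_t^0=\lambda_{2,m}^{1/2}\,e_t\,q(x_t)\,\varphi_1^\hi(x_t)
\]
be the summands of $B_1$ and $Tq$. Let $X_t,\zeta_t$ be their conditionally centered versions, and put $F_t=\sum_{s\le t}X_s$ and $g_t=\sum_{s\le t}\zeta_s$. Orthogonality of martingale differences gives $\E\|F_t\|_F^2\le4D$ and $\E\|g_t\|^2\le C\theta$. By (a), (c), \eqref{driftT} and \eqref{driftB},
\[
B_1^*Tq=F_n^*g_n+O_\prec(\theta^{3/2}/\sqrt d),\qquad
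F_n^*g_n=\sum_tF_{t-1}^*\zeta_t+\sum_tX_t^*g_{t-1}+\sum_tX_t^*\zeta_t .
\]
The error term is $O_\prec(1)$ by \eqref{theta}. We bound the three sums.

Splitting according to whether $q^2\le d^\delta$, and using hypercontractivity, shows that $\|\E[q^2\varphi_1^\hi\otimes\varphi_1^\hi]\|\le C_\delta d^{\,\delta-m}$. Hence the conditional covariance of $\zeta_t$ has norm at most $C_\delta d^{\,\delta-2m}$. The first sum is a martingale, so its mean square is at most $C_\delta nDd^{\,\delta-2m}\le C_\delta d^{\,\delta}\theta/d$.

The second sum is also a martingale. Since $\E_{t-1}\|X_t^*g_{t-1}\|^2\le C(D/n)d^{-m}\|g_{t-1}\|^2$, its mean square is at most $C\theta/d$.

For the third sum, note that
\[
\|\E_{t-1}X_t^0\|\le\frac{Cd^{-m/2}}{\sqrt n},\qquad
\E\|\zeta_t\|\le Cd^{-m/2},\qquad
\|X_t^0\|\le2\sqrt{D/n},\qquad
\|\E_{t-1}\zeta_t^0\|\le Cd^{-m}.
\]
So removing the centering changes it by $O_\prec(\sqrt{\theta/d})$. The number $\|\varphi_1^\hi(x)\|^2\le1$ does not depend on $x$, and what remains is this number times
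\[
(\lambda_{2,m}/n)^{1/2}\sum_te_t^2\,q(x_t)Y(x_t).
\]
As in (c), the martingale part has mean square at most $C/d$. Finally, $\E[qY]=0$ and $|e_t^2-1|\le3|c_t(x_t)|$. By \eqref{triple} and Lemma \ref{small}(a), the drift is $O_\prec(\sqrt{\theta/d})$.
\end{proof}

\subsection{The smallest outliers approximate the signal}

\begin{aplem}\label{approx}
\begin{enumerate}
\item[(a)] The singular values $s_1\ge s_2\ge\cdots$ of $\Delta$ satisfy
\[
s_{2D}^{-1}\prec d^{-1/2},\qquad s_{2D+j}=n\Lambda|M_j|+O_\prec(\sqrt\theta)\quad(1\le j\le\ell),\qquad s_{2D+\ell+1}\prec\sqrt\theta .
\]
\item[(b)] Let $u,v\in L^2$ and $s>0$ be random, with $\|u\|,\|v\|\le2$ and $s\asymp\theta$ w.h.p. Suppose that
\begin{equation}\label{pair}
\|\Delta v-su\|+\|\Delta^*u-sv\|\prec1 .
\end{equation}
Let $u_*,v_*$ be the orthogonal projections of $u,v$ onto $\cQ$. Then
\begin{gather}
\|u-u_*\|+\|v-v_*\|\prec\theta^{-1/2},\qquad\|T_*v_*-su_*\|\prec\sqrt\theta,\label{close}\\
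\|K_1^{1/2}u^\lo\|+\|K_2^{1/2}v^\lo\|\prec n^{-1/2}.\label{leak}
\end{gather}
\end{enumerate}
\end{aplem}

The signal $K_2^{1/2}v_*$ has size only $d^{-m/2}$, so \eqref{close} alone would not control the output of the network. This is the purpose of \eqref{leak}.

\begin{proof}
\textbf{Step 1: the large outliers.} Let $\Delta_0$ be the matrix \eqref{blocks} with $T$ replaced by zero. It vanishes on the orthogonal complement of $\cL\oplus\ran B_2$, and maps $\cL\oplus\ran B_2$ into $\cL\oplus\ran B_1$. By Lemma \ref{estimates}(b), both spaces have dimension $2D$.

Let $g\in\cL\oplus\ran B_2$ and $f=\Delta_0g$. The second row of \eqref{blocks} gives $\|K_2^{1/2}g^\lo\|\le C\|f\|/\sqrt n$. By \eqref{eigs}, $\|g^\lo\|\le Cd^{-1/2}\|f\|$. The first row gives
\[
B_2^*g^\hi=n^{-1/2}K_1^{-1/2}f^\lo-GK_2^{1/2}g^\lo .
\]
Since $g^\hi\in\ran B_2$, we get $\|g^\hi\|\le C(d^{-1/2}+\|G\|/\sqrt n)\|f\|$. Thus $\Delta_0$ has rank $2D$ and range $\cL\oplus\ran B_1$, and its pseudoinverse satisfies
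\begin{equation}\label{pinv}
\|\Delta_0^+\|\prec d^{-1/2}.
\end{equation}

\textbf{Step 2: separating the signal.} Let $P_i$ be the orthogonal projection onto $(\cL\oplus\ran B_i)^\perp$. By Lemma \ref{estimates}(b),(c), the restriction of $I-P_i$ to $\cQ$ has norm $O_\prec(\sqrt{\theta/d})$. Hence $T'=P_1T_*P_2$ satisfies $\|T'-T_*\|\prec\theta^{3/2}/\sqrt d\le C$, and
\[
\Delta=\Delta_0+T'+O_\prec(\sqrt\theta).
\]
The operators $\Delta_0$ and $T'$ have orthogonal ranges, and so do their adjoints. The nonzero singular values of their sum are therefore those of $\Delta_0$ together with those of $T'$. Weyl's inequality proves (a).

By \eqref{pair}, $(u,v)$ is an approximate eigenvector of the self-adjoint operator
\[
\begin{pmatrix}0&\Delta_0+T'\\(\Delta_0+T')^*&0\end{pmatrix},
\]
with eigenvalue $s$ and error $O_\prec(\sqrt\theta)$. The eigenvalue zero and the eigenvalues coming from $\Delta_0$ are at distance at least $c\theta$ from $s$. So $u$ and $v$ are within $O_\prec(\theta^{-1/2})$ of $P_1\cQ$ and $P_2\cQ$, respectively. As $\sqrt{\theta/d}\le\theta^{-1/2}$, the first bound in \eqref{close} follows. To get the second, apply $P_1$ to $\Delta v=su+O_\prec(1)$ and use $P_1\Delta_0=0$.

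\textbf{Step 3: the low degrees.} Take the $\cL^\perp$ component of $\Delta v=su+O_\prec(1)$ and apply $B_1^*$. Since $T_*(v^\hi-v_*)=0$, we obtain
\begin{equation}\label{leakeq}
\sqrt n\,B_1^*B_1K_2^{1/2}v^\lo=s\,B_1^*u^\hi-B_1^*Tv_*-B_1^*(T-T_*)(v^\hi-v_*)+O_\prec(1).
\end{equation}
We have $\Delta_0^*u=sv-T^*u^\hi+O_\prec(1)=O_\prec(\theta)$. By \eqref{pinv}, the component of $u$ in $\ran\Delta_0$ is $O_\prec(\theta/\sqrt d)$. This space contains $\ran B_1$, so the first term on the right of \eqref{leakeq} is $O_\prec(\theta^2/\sqrt d)=O_\prec(1)$.

The second term is $O_\prec(1)$ by Lemma \ref{estimates}(d), because $\cQ$ has fixed dimension. The third is $O_\prec(\sqrt\theta\cdot\theta^{-1/2})$ by Lemma \ref{estimates}(a) and \eqref{close}. Lemma \ref{estimates}(b) now gives \eqref{leak} for $v$. The same argument for $\Delta^*$ gives it for $u$.
\end{proof}

\section{Appendix C: Proofs of the Pruning Theorems}

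We first pass from $\Delta$ to the finite matrix $W_n$. We then follow the retained singular vectors through to the output of the network.

\subsection{Passing to finite width}

Define the subspaces
\[
\cV_i=\bigoplus_{j\le m}\cH_j\ \oplus\ \operatorname{span}\{\Pi_{>m}\varphi_i(x_t):t\le n\}\subset L^2 .
\]
They contain the vectors $\varphi_i(x_t)$ and have dimension at most $2n$ for large $d$.

\begin{lem}\label{width}
W.h.p.\ there are linear maps $J_i:\cV_i\to\R^N$, depending only on the neurons and the training inputs, such that
\begin{equation}\label{factor}
W_n=R+\eta\,J_1\Delta J_2^*,\qquad\|J_i^*J_i-I\|\prec\theta^{-1}.
\end{equation}
For $\hat v\in\R^N$, the function $\hat v\cdot\hphi_i$ on the sphere satisfies
\begin{equation}\label{function}
\Pi_{\le m}(\hat v\cdot\hphi_i)=K_i^{1/2}\Pi_{\le m}J_i^*\hat v,\qquad
\sup_{|\hat v|=1}\|\Pi_{>m}(\hat v\cdot\hphi_i)\|^2\prec d^{-m-1}+N^{-1}.
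\end{equation}
\end{lem}

\begin{proof}
Fix training inputs satisfying \eqref{gram}. Define a linear map $v\mapsto v[\cdot]$ from $\cV_i$ to functions of a neuron by
\[
(K_i^{1/2}g)[\omega]=\langle\chi_i(\omega,\cdot),g\rangle\quad(\deg g\le m),\qquad
(\Pi_{>m}\varphi_i(x_t))[\omega]=(\Pi_{>m}\chi_i(\omega,\cdot))(x_t).
\]
It is well defined by \eqref{gram}, and it sends $\varphi_i(x_t)$ to $\chi_i(\cdot,x_t)$. Since $\varphi_i$ and $\chi_i$ have the same kernel, $\E_\omega v[\omega]^2=\|v\|^2$. Put $J_iv=N^{-1/2}(v[\omega_l])_{l\le N}$. Then $J_i\varphi_i(x_t)=\hphi_i(x_t)$, which gives the identity in \eqref{factor}. For $\deg g\le m$ we have $\langle\hat v\cdot\hphi_i,g\rangle=\hat v\cdot J_iK_i^{1/2}g$, which gives the identity in \eqref{function}.

Write $v[\omega]=\langle\zeta(\omega),v\rangle$ with $\zeta(\omega)\in\cV_i$. Then $\E\,\zeta\otimes\zeta=I$, and $J_i^*J_i$ is the corresponding empirical average. By \eqref{eigs} and \eqref{gram},
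\[
\|\zeta(\omega)\|^2\le Cd^{\,m}\|\chi_i(\omega,\cdot)\|^2+C\sum_{t\le n}(\Pi_{>m}\chi_i(\omega,\cdot))(x_t)^2 .
\]
All moments of $\chi_i(\omega,x)$ and of $\|\chi_i(\omega,\cdot)\|$ are bounded independently of $d$. By hypercontractivity, so are those of $(\Pi_{\le m}\chi_i(\omega,\cdot))(x)$ for uniform $x$. By rotation invariance of $w$, this holds for each fixed $x$ as well. Hence \eqref{cov} applies with $L=n$, and $\|J_i^*J_i-I\|\prec\sqrt{n/N}\le C/\theta$.

Finally, the supremum in \eqref{function} is the norm of the empirical second moment of the vectors $\Pi_{>m}\chi_i(\omega_l,\cdot)\in L^2$. Apply \eqref{cov} with $L=1$ and $\Sigma=K_i\Pi_{>m}$.
\end{proof}

\subsection{Proof of the key technical Lemma \ref{key}}\label{proof_key}

\begin{proof}
The matrix $W_n-R$ has rank at most $n=o(N)$. By interlacing and the MP theorem, $\sqrt{\lambda_+}/\rho\to2$ in probability. By \eqref{factor}, the singular values of $W_n-R$ are $(1+o(1))\eta s_j$. Also $\|R\|=(2+o(1))\rho$, and the four scales
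\[
\eta\sqrt\theta\asymp d^{\,\epsilon/2-1},\qquad\rho=d^{\,\alpha-1},\qquad\eta\theta\asymp d^{\,\epsilon-1},\qquad\eta\sqrt d=d^{-1/2}
\]
have strictly increasing exponents. Approximation Lemma \ref{approx}(a) and Weyl's inequality give (i)--(iii).

The upper cut is of order $d^{\,\alpha-3/4}$. Since $\epsilon-1<\alpha-3/4<-1/2$, it lies between the groups (ii) and (i). The lower cut lies between the groups (iii) and (ii).
\end{proof}

\subsection{Proof of the Pruning Theorem \ref{main}}\label{proof_main}

\begin{proof}
\textbf{Step 1: removing the initialization.} Put
\[
\cR=\begin{pmatrix}0&R\\R^T&0\end{pmatrix},\qquad
\cD=\begin{pmatrix}0&\Delta\\\Delta^*&0\end{pmatrix},\qquad J=J_1\oplus J_2 .
\]
The operator $\Delta$ depends on $R$, but $J$ does not. We claim that for each fixed $l\ge0$,
\begin{equation}\label{isotropy}
J^*\cR^lJ=\frac{\tr\cR^l}{2N}\,I+O_\prec(\rho^l/\theta).
\end{equation}
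To see this, replace $R$ by $O_1RO_2$ with independent Haar orthogonal matrices. This does not change the joint law of $R$ and $J$. Condition on $R$ and $J$. At fixed unit vectors, the quadratic form of a diagonal block of $\cR^l$ becomes a quadratic form in a uniform unit vector. The bilinear form of an off-diagonal block becomes a form in two independent uniform unit vectors. The means are $\tr\cR^l/(2N)$ and zero, respectively.

By concentration on the sphere \cite{Ver}, a deviation of size $t\|R\|^l$ has probability at most $Ce^{-cNt^2}$. Take $t=C\sqrt{n/N}$ and a union bound over $\frac14$-nets of the unit spheres of $\ran J_1$ and $\ran J_2$, which have at most $9^{2n}$ points. Together with \eqref{factor}, this proves \eqref{isotropy}.

Let $(\sigma,\hat u,\hat v)$ be a retained singular triple. Put $\hat w=(\hat u,\hat v)$ and $w=(u,v)=J^*\hat w$. By \eqref{factor}, $(\sigma-\cR)\hat w=\eta J\cD w$. Hence $\|\cD w\|\le C\sigma/\eta\le C\theta$ w.h.p., and
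\[
\frac\sigma\eta\,w=J^*(I-\cR/\sigma)^{-1}J\,\cD w .
\]
By Lemma \ref{key}, $\|\cR\|/\sigma\le Cd^{\,\alpha-\epsilon}$. A fixed number of terms of the Neumann series therefore approximates the inverse to within $1/\theta$. By \eqref{isotropy},
\[
J^*(I-\cR/\sigma)^{-1}J=\nu I+O_\prec(1/\theta)
\]
for a scalar $\nu=1+o(1)$. Thus $(u,v)$ satisfies \eqref{pair} with $s=\sigma/(\eta\nu)\asymp\theta$.

\textbf{Step 2: the retained features.} By \eqref{function},
\[
\hat v\cdot\hphi_2=K_2^{1/2}v^\lo+\lambda_{2,m}^{1/2}\,\Pi_mv+\Pi_{>m}(\hat v\cdot\hphi_2).
\]
Apply \eqref{leak}, \eqref{close} and \eqref{function} to the three terms, and argue in the same way for $\hat u$. Since $n\lambda_{i,m}\asymp\theta$, we obtain
\begin{equation}\label{features}
\big\|\lambda_{1,m}^{-1/2}\,\hat u\cdot\hphi_1-u_*\big\|+\big\|\lambda_{2,m}^{-1/2}\,\hat v\cdot\hphi_2-v_*\big\|\prec\theta^{-1/2}.
\end{equation}

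\textbf{Step 3: summing over the retained triples.} Label the retained triples, and the quantities constructed from them, by a superscript $j\le\ell$. The vector $\hat v^j=W_n^T\hat u^j/\sigma^j$ is within $\|R\|/\sigma^j=o(1)$ of $\ran J_2$. The matrix $J_2J_2^*$ is within $o(1)$ of the projection onto $\ran J_2$. So the $v^j$ are asymptotically orthonormal, and by \eqref{close} so are the $v_*^j$.

Since $\dim\cQ=\ell$, the operator $\sum_jv_*^j\otimes v_*^j$ is the identity on $\cQ$ up to $o(1)$. By \eqref{close} again,
\[
\sum_j\frac{\sigma^j}\eta\,u_*^j\otimes v_*^j=T_*+o(\theta).
\]
Combine this with \eqref{features} and the Cauchy--Schwarz inequality. As $n\Lambda\asymp\theta$, we get
\[
\frac{\hphi_1^TW'\hphi_2}{\eta n\Lambda^2}
=\frac1{\eta n\Lambda^2}\sum_j\sigma^j(\hat u^j\cdot\hphi_1)(\hat v^j\cdot\hphi_2)
=\sum_jM_j(q_j')^2+o(1),
\]
where the $L^1$ norm of the error tends to zero in probability. Lemmas \ref{labels}(b) and \ref{small}(b) complete the proof.
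\end{proof}

\subsection{Proof of the Pruning Theorem for accuracy}\label{proof_acc}

\begin{proof}
Since $p$ is a nonzero polynomial, $p(z)\ne0$ almost surely. The limit of $\acc(W')$ therefore follows from Theorem \ref{main}.

For the other two limits, take a fresh sample $(\xi,y)$. We first show that $f_n(x)$ is rarely very small. Let $n'=\lceil d^{\,3/4}\rceil$. We have $|\kappa_i(t)-\kappa_i(0)|\le|t|$ and $N\ge d$. So $\hphi_i(x_t)\cdot\hphi_i(x)-\kappa_i(0)$ has mean square $O(1/d)$. By \eqref{clipped} and Lemma \ref{small}(a),
\[
f_n(x)=f_{n-n'}(x)+\eta\,\kappa_1(0)\kappa_2(0)\sum_{n-n'<t\le n}y_t+O_\prec(d^{-3/4}).
\]
Since $\E\psi=0$, the labels in this sum are independent fair signs. They are independent of $f_{n-n'}(x)$. The middle term has standard deviation of order $d^{-5/8}$, so the central limit theorem gives
\begin{equation}\label{anti}
\PP\big(|f_n(x)|\le d^{-2/3}\big)\to0 .
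\end{equation}

Let $\xi'$ be obtained from $\xi$ by resampling $U^T\xi$ independently, and let $x'=\xi'/|\xi'|$. Then $y$ is a fair sign independent of $x'$, and $|x-x'|\prec d^{-1/2}$. By Lemma \ref{small}(c) and \eqref{anti}, w.h.p.\ $f_n(x)$ and $f_n(x')$ are nonzero and have the same sign. Together with Lemma \ref{small}(b), this gives $\E|\acc(W_n)-1/2|\to0$.

Finally, $\|W_n-W^{\mathrm{MP}}\|\le\tau\sqrt{\lambda_+}=O(d^{-3/4})$ w.h.p. By \eqref{bilinear} and \eqref{anti}, ordinary MP pruning w.h.p.\ leaves the predicted class of $\xi$ unchanged. Hence $\acc(W^{\mathrm{MP}})\to1/2$.
\end{proof}

\subsection{Proof of Corollary \ref{subspace}}\label{proof_cor}

\begin{proof}
By \eqref{features} and Step 3 of Subsection \ref{proof_main}, the functions $\lambda_{2,m}^{-1/2}\Pi_m(\hat v^j\cdot\hphi_2)$ are within $o(1)$ of an orthonormal basis of $\cQ$. The sum of the squares of such a basis is $\sum_j(q_j')^2$. Test $\hat\Gamma$ against a unit vector, and use H\"older's inequality, hypercontractivity and Lemma \ref{labels}(b). In operator norm this gives
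\[
\lambda_{2,m}^{-1}\hat\Gamma=\sum_j\E\big[q_j(z)^2(\xi\xi^T-I_d)\big]+o(1)=2\,U\Gamma U^T+o(1),\qquad
\Gamma=\sum_j\E[\nabla q_j\nabla q_j^T].
\]
The second equality is Gaussian integration by parts, together with $\E[q_j\nabla^2q_j]=0$.

Suppose that $\Gamma$ is singular. After a rotation of $\R^r$, no $q_j$ depends on $z_1$. By \eqref{wick}, every Hermite coefficient of $\psi$ of degree $k$ that involves $z_1$ then vanishes. This contradicts nondegeneracy. So $\Gamma\succ0$, and the Davis--Kahan theorem gives $\|\hat U\hat U^T-UU^T\|\to0$.

It follows that $\|\hat UO-U\|\to0$ for suitable orthogonal $r\times r$ matrices $O$. Approximating $\psi$ in Gaussian $L^1$ by Lipschitz functions gives $\E_\xi|\psi(O^T\hat U^T\xi)-\psi(U^T\xi)|\to0$. Hence the law of $(O^T\hat U^T\xi,y)$ converges in total variation to that of $(z,y)$. By Stone's theorem \cite{Sto}, some nearest-neighbor rule with a fixed number of neighbors and a fixed sample size has expected accuracy within $\delta$ of the Bayes accuracy for $(z,y)$. This rule is unaffected by $O$, and the last claim follows.
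\end{proof}

\end{document}
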